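# Storage Rates for Lossy Sequential Massive Random Access: When Every Navigation Needs Its Own Bitstream

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Sequential Massive Random Access (SMRA), correlated sources are compressed once, and each request is answered with a fixed subset of the stored bits. When coding is lossy, what a client knows depends on its whole path in the navigation graph. This paper asks how much must be stored for every client to be served, at every step, at the rate of a server that re-encodes. We consider memoryless Gaussian sources of dimension $d\ge2$, acyclic graphs, and squared-error distortions below the innovation variance.

The answer is governed by reverse water-filling. Below an explicit distortion threshold, no component is dropped, and the storage per source has a bound that does not involve the number of paths. If every client drops a component, then for almost every covariance matrix the storage is within a factor $d-1$ of that of one separate bitstream per path. The two are equal if every client drops at least half of the components.

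For a Gaussian random walk coded in pairs of frames at distortion 2, with clients that may skip a pair, the storage of the $k$-th source grows exponentially in $k$. If a small excess rate $\varepsilon$ is tolerated, it becomes $\Theta(\varepsilon^{-\alpha/2})$ for $k\ge5+\ln(1/\varepsilon)$, where $\alpha\in(0.20,0.21)$ is the Hausdorff dimension of an explicit Cantor set.

**Index Terms.** Massive random access, lossy source coding, reverse water-filling, side information, common information.

## I. Introduction

Interactive services such as free-viewpoint television let each client choose its own route through a set of correlated sources. When clients are numerous, the server cannot re-encode the data for each of them. Dupraz, Maugey, Roumy and Kieffer [1] formalized this situation as SMRA. They proved that, in lossless coding, extracting bits from a stored string is as efficient as re-encoding. The storage needed for a source is the *maximum* of its transmission rates, whereas one bitstream per situation would cost their *sum*.

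Lossy coding raises a new difficulty, noted in [1, Sec. VI]. The side information of a client is a reconstruction, which was itself obtained from earlier reconstructions. A source with two predecessors in the graph may therefore have to serve exponentially many kinds of clients. We ask the following question. If all these clients want the same distortion, at the rate that re-encoding would give them, is the storage closer to the maximum or to the sum?

### A. Overview of the main contributions

The results concern Gaussian vector sources on acyclic graphs, under condition (1) below.

1. *The sum can be necessary* (Section IV). For almost every covariance matrix, the storage is within a factor $d-1$ of the sum over all paths whenever water-filling drops a component for every client. It equals the sum when at least half of the components are always dropped.
2. *The maximum is recovered at high resolution* (Section V). Below a distortion threshold, the storage is bounded independently of the number of paths, and its gap to the maximum vanishes with the distortion. At any distortion, an excess rate $\varepsilon$ reduces the storage to $O(\varepsilon^{-(d-1)/2})$.
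3. *A tradeoff known up to constant factors* (Section VI). For a random walk with frame skipping, we determine the order of the storage for every source and every small $\varepsilon$. It is a covering number, at scale $\sqrt\varepsilon$, of the set of states that the clients can reach.

### B. Related problems

The closest works are [1], [2] and [3], which treat a source with a given set of possible side informations. In the Gaussian theorems of [1] and [2], all clients share one test channel, which dictates a different distortion for each of them. The study [2] considers direct predecessors only. It leaves for future work both the full history of requests and the separate control of distortions. It also remarks that the offline encoder cannot use the conditional Karhunen–Loève transform of [4]. Theorem 6 measures what this costs.

For scalar Gaussian sources, layered descriptions serve several side informations without rate loss, as shown by Tian and Diggavi [5]. We use this idea along each direction of a finite net. Unal and Wagner [6] study vector Gaussian sources with two decoders that receive the same message, so there is no extraction.

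Storage and selective retrieval without side information are studied in fusion coding [7]. The principle that two rate-optimal decoders can only share common information comes from Gács and Körner [8], and from [9] in the lossy case. We apply it to the components that different clients keep. Cantor sets of error covariances are known in Kalman filtering with packet losses [10]. Here the dimension of such a set determines a storage rate.

### C. Notations

Logarithms are natural and rates are in nats, so a bit counts for $\ln2$. The superscript $n$ denotes $n$ independent copies. The symbol $\preceq$ is the positive semidefinite order and $\|\cdot\|$ is the operator norm. For a random vector $V$ and an observation $C$, the average error covariance is
$$K(V|C)=\frac1n\sum_{i=1}^n \mathbb E\big[(V_i-\mathbb E[V_i|C])(V_i-\mathbb E[V_i|C])^T\big].$$

## II. Lossy Sequential Massive Random Access Problem

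### A. Graph-based definition

Let $X=(X_1,\dots,X_L)$, with $X_k\in\mathbb R^d$, be a centered Gaussian vector with covariance $\Sigma\succ0$. The server observes $X^n$. We write $X_{<k}=(X_1,\dots,X_{k-1})$ and $Q_k=\mathrm{Cov}(X_k|X_{<k})$. Source $k$ has a distortion target $D_k$, and we assume throughout that
$$0<D_k<\operatorname{tr}Q_k .\tag{1}$$

The navigation graph has vertices $0,\dots,L$. Every arc $j\to k$ has $j<k$, and every vertex can be reached from the root $0$. The set of paths from the root to $k$ is $\mathcal P_k$. We write $\pi=\sigma k$ when $\pi$ extends the possibly empty path $\sigma$ by a request for $k$.

### B. Re-encoding rates

Let $\Gamma\succ0$ have eigenvalues $\lambda_i$ and trace greater than $D$. Reverse water-filling defines $\theta$ by $\sum_i\min(\theta,\lambda_i)=D$. Let $\Gamma^*$ have the eigenvectors of $\Gamma$ and the eigenvalues $\min(\theta,\lambda_i)$. It is the unique maximizer of $\det E$ under the constraints $0\preceq E\preceq\Gamma$ and $\operatorname{tr}E\le D$. Put
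$$\mathsf R(\Gamma,D)=\tfrac12\ln\frac{\det\Gamma}{\det\Gamma^*},\qquad \mathsf J(\Gamma,D)=(\Gamma^*)^{-1}-\Gamma^{-1}.$$
The function $\mathsf R$ is the rate of an ideal transform coder applied to a prediction error of covariance $\Gamma$. Components with $\lambda_i\le\theta$ receive no rate and are called *dropped*. Since $D/d\le\theta\le D\|\Gamma\|/\operatorname{tr}\Gamma$, we have
$$0\preceq\mathsf J(\Gamma,D)\preceq\frac dD I,\qquad \mathsf R(\Gamma,D)\ge\tfrac12\ln\frac{\operatorname{tr}\Gamma}{D}.\tag{2}$$

A re-encoding server applies this coder at every step. Start from $\Sigma_\emptyset=\Sigma$, and for $\pi=\sigma k$ define
$$\Gamma_\pi=[\Sigma_\sigma]_{kk},\quad R_\pi=\mathsf R(\Gamma_\pi,D_k),\quad J_\pi=\mathsf J(\Gamma_\pi,D_k),\quad \Sigma_\pi^{-1}=\Sigma_\sigma^{-1}+J_\pi,$$
where $J_\pi$ is added to block $(k,k)$. Then $Q_k\preceq\Gamma_\pi\preceq\Sigma_{kk}$, and $J_\pi\neq0$ by (1). Let $V_\pi$ be the range of $J_\pi$. The number of dropped components is $c_\pi=d-\dim V_\pi$.

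### C. Coding scheme definition

**Definition 1 (Lossy SMRA code).** A code of length $n$ consists, for each source $k$, of:

- an *offline encoder*, which maps $(X_1^n,\dots,X_k^n)$ to a binary string of fixed length, of rate $s_k$;
- for each $\pi\in\mathcal P_k$, an *online extractor*, which sends the bits $M_\pi$ found at a fixed set of positions of this string, at rate $r_\pi$.

After $\pi=\sigma k$, the client holds $C_\pi=(C_\sigma,M_\pi)$ and estimates $X_k^n$ by its conditional mean.

**Definition 2 (Excess and storage rate).** A sequence of codes has *excess at most* $\varepsilon$ if, for every $\pi=\sigma k$,
$$\limsup_n\operatorname{tr}K(X_k|C_\pi)\le D_k,\qquad \limsup_n\big[r_\pi-\mathsf R(K(X_k|C_\sigma),D_k)\big]\le\varepsilon .$$
The storage rate $S_k(\varepsilon)$ is the infimum of $\limsup_n s_k$ over such sequences.

*Remark:* Each message is compared with what predictive coding would spend on that client's actual prediction error. Lemma 7 shows that zero excess means exactly $r_\pi\to R_\pi$ for all paths. These rates are optimal step by step. We do not claim that they minimize the total rate along a path known in advance.

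## III. Revisiting Known Tools in the SMRA Framework

### A. Entropy and estimation error

Let $V$ be a nondegenerate linear function of $X$. Define the *defect*
$$\Delta(V|C)=\tfrac12\ln\det\big(2\pi e\,K(V|C)\big)-\tfrac1n h(V^n|C).$$
Then $n\Delta(V|C)$ is the expected divergence from $P_{V^n|C}$ to the product Gaussian law $\gamma_C$ with means $\mathbb E[V_i|C]$ and covariance $K(V|C)$. The defect is thus nonnegative, and it does not increase under surjective linear maps. For any finite-valued $M$,
$$\tfrac1nI(M;V^n|C)=\tfrac12\ln\frac{\det K(V|C)}{\det K(V|C,M)}+\Delta(V|C,M)-\Delta(V|C).\tag{3}$$

### B. Incremental coding

A *description* of source $k$ is a vector $U=HX_k+Z$, where $Z$ is standard Gaussian and independent of $X$ and of the other noises. Its *precision* is $H^TH$. A *plan* assigns to each $\pi\in\mathcal P_k$ a finite ordered list of distinct descriptions of source $k$.

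Let $U_\pi$ gather the descriptions collected along all of $\pi$. For $U$ in the list of $\pi$, let $r_{U,\pi}$ be the mutual information between $X$ and $U$ given the descriptions collected before $U$. The next lemma combines Wyner–Ziv coding with the embedded binning of [1].

**Lemma 3.** For every plan, there are codes such that
$$K(X|C_\pi)\to\mathrm{Cov}(X|U_\pi),\qquad r_\pi\to\sum_U r_{U,\pi},\qquad s_k\to\sum_{U\text{ of source }k}\max_\pi r_{U,\pi}.$$

*Proof.* Replace $X_k$ by a finite quantization $\bar X_k$, and each $U$ by a finite quantization $\bar U$ of $H\bar X_k+Z$. As the quantizers are refined, second moments converge. So does $I(\bar X;\bar U_B)$ for every set $B$ of descriptions, by lower semicontinuity and the Gaussian maximum-entropy bound. The quantized versions $\bar r_{U,\pi}$ therefore converge to $r_{U,\pi}$.

*Random code generation.* For each $U$, draw a codebook of rate $I(\bar X;\bar U)+\delta$. Label each codeword with an independent random bit string.

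*Encoding.* Process the descriptions in order of source index. For a description of source $k$, select a codeword jointly typical with $\bar X_1^n,\dots,\bar X_k^n$ and with the codewords already selected. By the covering and conditional typicality lemmas [11], all selections succeed with probability tending to one. Store a prefix of the label of rate $\max_\pi\bar r_{U,\pi}+4\delta$. Client $\pi$ receives the prefix of rate $\bar r_{U,\pi}+4\delta$.

*Decoding.* Let $B$ be the set of descriptions that the client has already decoded. We have $\bar r_{U,\pi}=I(\bar X;\bar U)-I(\bar U;\bar U_B)$. By Chernoff's bound and a union bound, with probability tending to one, every typical $\bar u_B^n$ is jointly typical with at most $e^{n(\bar r_{U,\pi}+3\delta)}$ codewords. The prefix then identifies the selected codeword with vanishing error probability.

*Distortion.* Apply to the decoded words, which are bounded, the linear estimator of $X$ from $U_\pi$. Let $\delta\to0$ and refine the quantizers, slowly with $n$. Every limit point of $K(X|C_\pi)$ is then $\preceq\mathrm{Cov}(X|U_\pi)$. The total received rate tends to $I(X;U_\pi)$, so (3) shows that the determinant of the limit point is at least $\det\mathrm{Cov}(X|U_\pi)$. The two matrices are therefore equal. ∎

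By the chain rule, if the list of $\pi=\sigma k$ has total precision $J$, then $r_\pi\to\frac12\ln\det(I+\mathrm{Cov}(X_k|U_\sigma)J)$. In particular, a plan with total precisions $J_\pi$ has zero excess.

**Lemma 4 (Layers).** Let $\mathcal U$ be a finite set of unit vectors. Suppose that each client of source $k$ needs a precision $\sum_{u\in\mathcal U}w_{\pi,u}uu^T$ with $0\le w_{\pi,u}\le\omega$, and that its current covariance for $X_k$ is $\preceq\gamma I$. These precisions can be supplied with storage at most $\frac12|\mathcal U|\ln(1+\gamma\omega)$.

*Proof.* For each $u$, sort the weights as $0=w_0<w_1<\cdots$ and create the descriptions $\sqrt{w_l-w_{l-1}}\,u^TX_k+Z_l$. Each client takes them in order, up to its own weight. Before layer $l$, its variance for $u^TX_k$ is at most $(1/\gamma+w_{l-1})^{-1}$. This layer thus costs at most $\frac12\ln\frac{1+\gamma w_l}{1+\gamma w_{l-1}}$, and the sum telescopes. ∎

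### C. Common parts of Gaussian vectors

Let $\gamma$ be the standard Gaussian law, and let $P_i$ be orthogonal projections with $\sum_iP_i\preceq\mu I$. The geometric Brascamp–Lieb inequality [12], in its entropic form [13], states that for every law $\nu$,
$$\sum_iD(P_i\nu\,\|\,P_i\gamma)\le\mu\,D(\nu\|\gamma).\tag{4}$$
It is usually stated for a weighted sum of projections equal to $I$. Adding rank-one projections reduces (4) to that case.

**Lemma 5.** Let $A_1,\dots,A_\ell$ have full row rank. Let $P_i$ project onto the row space of $A_iK(V|C)^{1/2}$, and put $\mu=\|\sum_iP_i\|$. For every finite-valued $W$,
$$(\ell-\mu)H(W|C)\le\sum_{i=1}^\ell H(W|C,A_iV^n)+\mu\, n\Delta(V|C).$$

*Proof.* Whiten $\gamma_C$, apply (4) to $P_{V^n|C,W}$, and average over $(C,W)$. The $i$-th term on the left is at least $I(W;A_iV^n|C)=H(W|C)-H(W|C,A_iV^n)$. The divergence on the right equals $I(W;V^n|C)+n\Delta(V|C)$, which is at most $H(W|C)+n\Delta(V|C)$. ∎

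We have $\mu<\ell$ exactly when the row spaces of the $A_i$ have intersection $\{0\}$. For $\ell=2$, we have $\mu=1+\rho$, where $\rho$ is the largest canonical correlation between $A_1V$ and $A_2V$ under the covariance $K(V|C)$.

## IV. Optimal Storage Rates When Components Are Dropped

**Theorem 6.** Let $d\ge2$, and fix the graph and the distortions. For Lebesgue-almost every $\Sigma$ satisfying (1), and every $k$,
$$\frac1{d-1}\sum_{\pi\in\mathcal P_k}c_\pi R_\pi\ \le\ S_k(0)\ \le\ \sum_{\pi\in\mathcal P_k}R_\pi .$$
If moreover $c_\pi\ge d/2$ for all $\pi\in\mathcal P_k$, then $S_k(0)=\sum_{\pi\in\mathcal P_k}R_\pi$.

*Remark:* If $D_k\ge d\,\lambda_{\min}(\Sigma_{kk})$, every client drops a component. For almost every such $\Sigma$, (2) then gives
$$S_k(0)\ge\frac{|\mathcal P_k|}{2(d-1)}\ln\frac{\operatorname{tr}Q_k}{D_k}.$$
The conditions $d\,\lambda_{\min}(\Sigma_{kk})<D_k<\operatorname{tr}Q_k$ define a nonempty open set of covariances. The number $|\mathcal P_k|$ can be exponential in $k$ even when all in-degrees are at most two.

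*Proof.* **Achievability.** Apply Lemma 3 with one description of precision $J_\pi$ for each path.

**Converse.** We show that an optimal message depends only on the components that its client keeps. We then bound the bits that several clients can share, and finally show that the kept components are in general position. Let the rows of $A_\pi$ be an orthonormal basis of $V_\pi$.

**Lemma 7.** Codes that meet the distortion constraints have zero excess if and only if $\limsup_n r_\pi\le R_\pi$ for all $\pi$. In that case, for every $\pi=\sigma k$,
$$r_\pi\to R_\pi,\qquad K(X|C_\pi)\to\Sigma_\pi,\qquad\Delta(X|C_\pi)\to0,\tag{5}$$
$$H(M_\pi|C_\sigma)=nr_\pi-o(n),\qquad H(M_\pi|C_\sigma,A_\pi X_k^n)=o(n).\tag{6}$$

*Proof.* We use induction along paths. The last two limits in (5) are trivial for the empty path. Suppose that they hold for $\sigma$. By continuity of $\mathsf R$, the two rate conditions on $\pi$ then coincide.

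Every limit point $E$ of $K(X|C_\pi)$ satisfies $0\preceq E\preceq\Sigma_\sigma$ and $\operatorname{tr}E_{kk}\le D_k$. We claim that $\Sigma_\pi$ maximizes the determinant on this convex set. Indeed, $\det E$ is the product of $\det E_{kk}$ and of the determinant of the Schur complement of $E_{kk}$. The first factor is at most $\det\Gamma_\pi^*$. The second is at most its value at $\Sigma_\sigma$, since Schur complements are monotone. The matrix $\Sigma_\pi$ attains both bounds. By strict concavity of $\ln\det$, it is the only maximizer.

We have $\frac12\ln(\det\Sigma_\sigma/\det\Sigma_\pi)=R_\pi$. Identity (3) with $V=X$ therefore gives, along any convergent subsequence,
$$r_\pi\ge R_\pi+\tfrac12\ln\frac{\det\Sigma_\pi}{\det E}+\Delta(X|C_\pi)-o(1).$$
Hence $\limsup r_\pi\le R_\pi$ forces (5). Identity (3) with $V=A_\pi X_k$ now gives $I(M_\pi;A_\pi X_k^n|C_\sigma)=nR_\pi+o(n)$. Since this quantity is at most $H(M_\pi|C_\sigma)\le nr_\pi$, we obtain (6). ∎

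**Lemma 8.** Let $\Sigma$ be any covariance satisfying (1), and let $F\subseteq\mathcal P_k$ satisfy $\bigcap_{\pi\in F}V_\pi=\{0\}$. In a sequence of codes with zero excess, only $o(n)$ positions are extracted for all the paths of $F$.

*Proof.* Let $W$ be the bits at these positions, and fix $\pi=\sigma k\in F$. By (6), $H(W|C_\sigma,X_k^n)=o(n)$. For each $\pi'=\sigma'k\in F$, the variable $C_{\sigma'}$ is a function of $X_{<k}^n$, so (6) also gives $H(W|X_{<k}^n,A_{\pi'}X_k^n)=o(n)$.

Apply Lemma 5 with $V=X$ and $C=C_\sigma$, to the map $X\mapsto X_k$ and the maps $X\mapsto(X_{<k},A_{\pi'}X_k)$, $\pi'\in F$. Their row spaces have trivial intersection. By (5), $\ell-\mu$ has a positive limit and the defect vanishes. Hence $H(W|C_\sigma)=o(n)$.

If $W$ has $b$ bits, then $H(M_\pi|C_\sigma)\le H(W|C_\sigma)+nr_\pi-b\ln2$. By (6), $b=o(n)$. ∎

**Lemma 9.** Let $G_1,\dots,G_p$ be symmetric $d\times d$ matrices such that no $G_i-G_j$, $i\ne j$, is a multiple of $I$. For almost every symmetric $Q$, all the matrices $Q+G_i$ have simple spectrum, and any $d$ or more of their $pd$ eigenvectors span $\mathbb R^d$.

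*Proof.* Let $\Omega$ be the open set of $Q$ for which all the spectra are simple. Symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two, so $\Omega$ is connected and has full measure. On $\Omega$, the projection $P_{i,a}(Q)$ onto the $a$-th eigenvector of $Q+G_i$, in increasing order of eigenvalues, is real analytic.

For index sets $\mathcal I=(\mathcal I_1,\dots,\mathcal I_p)$ of total size at least $d$, put
$$\Phi_{\mathcal I}(Q)=\det\sum_i\sum_{a\in\mathcal I_i}P_{i,a}(Q).$$
It suffices to prove that $\Phi_{\mathcal I}\not\equiv0$, since its zero set is then null. Suppose that $\Phi_{\mathcal I}\equiv0$. Let $\mathcal I'$ be obtained by applying a transposition $(a,a+1)$ to one set $\mathcal I_i$. We show that $\Phi_{\mathcal I'}\equiv0$.

Choose a vector $u$ that is not an eigenvector of any $G_j-G_i$, $j\ne i$. Then choose $v\perp u$ with $v^T(G_j-G_i)u\neq0$ for all $j\ne i$. None of these differences has a scalar compression to the plane $\Pi$ spanned by $u$ and $v$. Let $H$ be symmetric, with equal $a$-th and $(a+1)$-th eigenvalues, of eigenspace $\Pi$, and with all other eigenvalues simple. Put $Q_0=\tau H-G_i$. By first-order perturbation theory, for large $\tau$, every $Q_0+G_j$ with $j\neq i$ has simple spectrum.

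Let $N$ be symmetric with a nonscalar compression to $\Pi$. By Rellich's theorem [14, Ch. II], the eigenvalues and eigenvectors of all the matrices $Q_0+tN+G_j$ can be labelled analytically through $t=0$. The two eigenvalues of $Q_0+tN+G_i$ that meet at $t=0$ have different slopes, so they exchange ranks. No other eigenvalues do. Thus $\Phi_{\mathcal I}(Q_0+tN)$ for small $t<0$ continues analytically to $\Phi_{\mathcal I'}(Q_0+tN)$ for small $t>0$. It follows that $\Phi_{\mathcal I'}$ vanishes on an initial segment of almost every ray from $Q_0$. Its zero set has positive measure, so $\Phi_{\mathcal I'}\equiv0$.

Adjacent transpositions generate all permutations. Hence no choice of index sets of these sizes spans $\mathbb R^d$, at any $Q\in\Omega$. But the eigenvectors of each matrix form a basis, so a greedy choice does span. This is a contradiction. ∎

*General position.* Write $X_k=BX_{<k}+Z$, where $Z$ has covariance $Q_k$ and is independent of $X_{<k}$. The triple $(\mathrm{Cov}(X_{<k}),B,Q_k)$ is a smooth system of coordinates for $\mathrm{Cov}(X_1,\dots,X_k)$. For $\pi=\sigma k$,
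$$\Gamma_\pi=Q_k+BT_\sigma B^T,$$
where $T_\sigma^{-1}$ is $\mathrm{Cov}(X_{<k})^{-1}$ plus the precisions collected along $\sigma$. The matrix $T_\sigma$ depends on neither $B$ nor $Q_k$.

The collected precisions form a block-diagonal matrix whose nonzero blocks are exactly those of the vertices of $\sigma$. Distinct paths have distinct vertex sets, so the matrices $T_\sigma$ are distinct. For $T\neq T'$ and $d\ge2$, the condition $B(T-T')B^T\in\mathbb RI$ defines a proper algebraic set of matrices $B$: it fails when $B$ has a single nonzero row $b^T$ with $b^T(T-T')b\ne0$.

Lemma 9 and Fubini's theorem thus apply. The space $V_\pi^\perp$ is spanned by $c_\pi$ eigenvectors of $\Gamma_\pi$. For almost every $\Sigma$, we conclude that
$$\sum_{\pi\in F}c_\pi\ge d\quad\Longrightarrow\quad\bigcap_{\pi\in F}V_\pi=\{0\}.$$

*Counting.* By Lemma 8, all but $o(n)$ stored positions are extracted for a set $F$ of paths with $\sum_{\pi\in F}c_\pi\le d-1$. Summing over positions gives $\sum_\pi c_\pi r_\pi\le(d-1)s_k+o(1)$. If every $c_\pi\ge d/2$, these sets contain at most one path, so $\sum_\pi r_\pi\le s_k+o(1)$. Since $r_\pi\to R_\pi$, the theorem follows. ∎

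## V. Storage Rates at High Resolution or With Excess Rate

Put $q_k=\lambda_{\min}(Q_k)$, $\gamma_k=\|\Sigma_{kk}\|$ and $\nu(\kappa)=d\,(3+d\sqrt\kappa)^{d-1}$.

**Theorem 10.** The following bounds hold for every graph as in Section II and every $\Sigma$ satisfying (1).

(a) If $D_k<dq_k$ and $\kappa=(1-D_k/(dq_k))^{-1}$, then
$$S_k(0)\le\tfrac12\nu(\kappa)\ln(1+d\gamma_k/D_k).$$

(b) If $D_k<dq_k/2$, then
$$0\le S_k(0)-\max_{\pi\in\mathcal P_k}R_\pi\le\tfrac12\nu(2)\ln\frac1{1-2D_k/(dq_k)}.$$

(c) For every $\varepsilon>0$,
$$S_k(\varepsilon)\le\tfrac12\,\nu\Big(1+\frac d{2\varepsilon}\Big)\ln\big(1+(d+2\varepsilon)\gamma_k/D_k\big).$$

*Remark:* Together with Theorem 6, part (a) exhibits a transition. Below $D_k=d\lambda_{\min}(Q_k)$, the number of paths plays no role in the bound. Above $D_k=d\lambda_{\min}(\Sigma_{kk})$, the storage is generically at least proportional to it.

*Proof.* *Choice of directions.* Suppose $d\ge2$, the case $d=1$ of this step being trivial. We construct a set $\mathcal U$ of at most $\nu(\kappa)$ unit vectors such that every $J\succ0$ of condition number at most $\kappa$ is a nonnegative combination of the matrices $uu^T$, $u\in\mathcal U$.

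Let $p=\lceil d\sqrt\kappa/2\rceil$. Normalize the integer vectors of $[-p,p]^d$ that have a coordinate equal to $p$. There are at most $d(2p+1)^{d-1}\le\nu(\kappa)$ of them. By rounding, every line makes with one of them an angle $\varphi$ such that $\sin^2\varphi\le(d-1)/(4p^2)\le1/(1+(d-1)\kappa)$.

If $J$ were outside the cone, some symmetric $H$ would satisfy $\operatorname{tr}(HJ)<0$ and $u^THu\ge0$ on $\mathcal U$. Let $-a<0$ and $b$ be the extreme eigenvalues of $H$. The vector $u$ closest to the lowest eigenvector gives $b\sin^2\varphi\ge a\cos^2\varphi$, so $b\ge(d-1)\kappa a$. Then $\operatorname{tr}(HJ)\ge b\lambda_{\min}(J)-(d-1)a\|J\|\ge0$, a contradiction. The weights of the combination are at most $\|J\|$.

*Part (a).* No component is dropped, and $J_\pi=(d/D_k)I-\Gamma_\pi^{-1}$ has condition number at most $\kappa$. Apply Lemma 4 with $\gamma=\gamma_k$ and $\omega=d/D_k$. For the other sources, use one description per path.

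*Part (b).* The lower bound follows from (5). For the upper bound, first give all clients the same description, of precision $J_0=(d/D_k-2/q_k)I$. It costs at most $\max_\pi R_\pi$ and leaves a covariance $\preceq J_0^{-1}$. The remainder $J_\pi-J_0$ has spectrum in $[1/q_k,2/q_k]$. Apply Lemma 4 to it with $\kappa=2$.

*Part (c).* Build the plan recursively. A client whose current covariance for $X_k$ is $\Gamma$ receives the precision $\mathsf J(\Gamma,D_k)+(2\varepsilon/D_k)I$. Its distortion is at most $D_k$, and its rate exceeds $\mathsf R(\Gamma,D_k)$ by
$$\tfrac12\ln\det\big(I+(2\varepsilon/D_k)\Gamma^*\big)\le\varepsilon .$$
By (2), this precision has norm at most $(d+2\varepsilon)/D_k$ and condition number at most $1+d/(2\varepsilon)$. Apply Lemma 4. ∎

## VI. Storage and Transmission Tradeoff for Frame Skipping

### A. Source model

Let $Y_0=0,Y_1,Y_2,\dots$ be a random walk with standard Gaussian increments. Each source is a pair of frames, $X_k=(Y_{2k-1},Y_{2k})$, and $D_k=2$. The arcs are $k\to k+1$ (play) and $k\to k+2$ (skip). Condition (1) holds because $\operatorname{tr}Q_k=3$. The number of paths to $k$ is the Fibonacci number $F_{k+1}$, where $F_1=F_2=1$.

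If a client has error variance $y$ on $Y_{2k-1}$, its prediction error covariance is
$$\Gamma(y)=\begin{pmatrix}y&y\\y&y+1\end{pmatrix}.$$
For $y\ge1$, put $m(y)=\frac12-y+\sqrt{y^2+1/4}$. This function is strictly decreasing, with values in $(0.5,0.62)$. With $m=m(y)$, the eigenvalues of $\Gamma(y)$ are $\lambda_+=2y+m$ and $\lambda_-=1-m$, and the water level is $\theta=1+m$. Exactly one component is kept, in the direction $u(m)=(1-m,m)^T$. The new error variance on $Y_{2k}$ is
$$g(y)=[\Gamma(y)^*]_{22}=\frac32-\frac{2y-1}{2\sqrt{4y^2+1}},\qquad g'(y)=-\frac{1+2y}{(4y^2+1)^{3/2}}.$$
For $y\ge1$, we have $1<g<3/2$ and $0<|g'|<0.27$.

Thus $\Gamma_\pi=\Gamma(y_\pi)$. The state $y_\pi$ equals $1$ or $3$ after the first request. It is then updated by $f_1=1+g$ at each play, and by $f_3=3+g$ at each skip. These maps send $[1,5]$ into $(2,2.5)$ and $(4,4.5)$, and their attractor $\mathcal A$ is a Cantor set. Let $N_k(\eta)$ be the least number of intervals of length $\eta$ that cover $\{y_\pi:\pi\in\mathcal P_k\}$.

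### B. Optimal storage rates

**Theorem 11.** In this model, the following statements hold, where $\Theta$ hides absolute constants.

(a) $S_k(0)=\sum_{\pi\in\mathcal P_k}R_\pi\ge F_{k+1}/5$.

(b) For all $k$ and all $0<\varepsilon\le1/100$, $S_k(\varepsilon)=\Theta\big(N_k(\sqrt\varepsilon)\big)$.

(c) If moreover $k\ge5+\ln(1/\varepsilon)$, then $S_k(\varepsilon)=\Theta(\varepsilon^{-\alpha/2})$. Here $\alpha$ is the Hausdorff dimension of $\mathcal A$, and $0.20<\alpha<0.21$.

*Remark:* The sources form a Markov chain, so the $R_\pi$ are also the rates of prediction from the last reconstruction alone. A client that stores only this reconstruction, as in [1, Sec. VI], is a special case of Definition 1. By Lemma 7, the lower bound in (a) applies to it. The growth is caused entirely by the dependence of the reconstruction on the path.

*Proof.* **Part (a).** The maps $f_1$ and $f_3$ are injective, and their images are disjoint and avoid $\{1,3\}$. Hence $y_\pi$ determines $\pi$, and the lines $V_\pi$ are distinct. Lemmas 3 and 8 give the equality. By (2), $R_\pi\ge\frac12\ln\frac32>\frac15$.

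**Part (b), achievability.** Put $\eta=\sqrt\varepsilon/b$, for an integer constant $b$ chosen below. For each $k$, take $N_k(\eta)\le bN_k(\sqrt\varepsilon)$ points of $[1,5]$ such that every $y_\pi$ is within $\eta$ of one of them, denoted $y_\pi^\circ$.

Client $\pi$ receives the precision $w\,u(m)u(m)^T$ with $m=m(y_\pi^\circ)$. If its actual state is $y$, distortion exactly $2$ is obtained with
$$w=\frac{2y-1}{y(1+2m-2m^2)+2m^2}\le2 .$$
Writing $p=2y+m$, the rate and the new error variance on $Y_{2k}$ are
$$\psi(y,m)=\tfrac12\ln\frac{y^2+(y+m)^2}{y(1+2m-2m^2)+2m^2},\qquad \phi(y,m)=\frac32-\frac{mp(p-1-m)}{p^2+m^2}.$$
Since $0\le\phi\le2$, the actual states $\tilde y_\pi$ remain in $[1,5]$. On $[1,5]\times[0.5,0.62]$,
$$|\partial_y\phi|=2m\,\frac{(1+m)(p^2-m^2)+2pm^2}{(p^2+m^2)^2}\le2m\Big(\frac{1+m}{p^2}+\frac{2m^2}{p^3}\Big)<\frac12 .$$
Since $\phi(y,m(y))=g(y)$, we obtain $|\tilde y_{\sigma k}-y_{\sigma k}|\le\frac12|\tilde y_\sigma-y_\sigma|+O(\eta)$. Hence $|\tilde y_\pi-y_\pi^\circ|=O(\eta)$ on all paths.

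The smooth function $\psi(y,\cdot)$ attains its minimum $\mathsf R(\Gamma(y),2)$ at $m(y)$. The excess is therefore $O(\eta^2)$, which is at most $\varepsilon$ for $b$ large. Lemma 4, with $\gamma=11$ and $\omega=2$, bounds the storage by $\frac12N_k(\eta)\ln23$.

**Part (b), converse.** Take codes of excess at most $\varepsilon$. Pass to a subsequence along which all rates, covariances, defects and normalized entropies below converge. We work with the limits, and write $\bar H$ and $\bar I$ for entropies and informations divided by $n$. The superscript $n$ is omitted.

Let $\pi=\sigma k$, let $j$ be the last vertex of $\sigma$, and put $v_\sigma=K(Y_{2j}|C_\sigma)\le2$. Increments after time $2j$ are independent of $C_\sigma$. Hence $K(X_k|C_\sigma)=\Gamma(\tilde y_\pi)$, where $\tilde y_\pi=v_\sigma+a\in[1,5]$ and $a\in\{1,3\}$. Write $\Gamma=\Gamma(\tilde y_\pi)$, $\mathsf R=\mathsf R(\Gamma,2)$ and $E=K(X_k|C_\pi)$.

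*Step 1: defects do not accumulate.* We prove $\Delta(X_k|C_\pi)\le3\varepsilon$ by induction. Let $\delta=\Delta(Y_{2j}|C_\sigma)\le3\varepsilon$ and $\delta'=\Delta(Y_{2k-1}|C_\sigma)=\Delta(X_k|C_\sigma)$. If $\sigma$ is empty, then $\delta'=0$. Otherwise, the conditional entropy power inequality [11] and convexity give
$$e^{-2\delta'}\ge\frac{v_\sigma e^{-2\delta}+a}{v_\sigma+a}\ge\exp\Big(-\frac{2\delta v_\sigma}{v_\sigma+a}\Big).$$
So $\delta'\le\frac23\delta\le2\varepsilon$. Identity (3) and $r_\pi\le\mathsf R+\varepsilon$ now give
$$\big[r_\pi-\bar H(M_\pi|C_\sigma)\big]+\bar H(M_\pi|C_\sigma,X_k)+\tfrac12\ln\frac{\det\Gamma^*}{\det E}+\Delta(X_k|C_\pi)\le3\varepsilon.\tag{7}$$
All four terms are nonnegative, which closes the induction. Identity (3) also gives $r_\pi\ge\mathsf R-2\varepsilon\ge0.18$.

*Step 2: actual states stay near nominal states.* On positive definite matrices of trace at most $2$, the function $\ln\det$ is $\frac14$-strongly concave in the Frobenius norm. By (7) and the optimality of $\Gamma^*$, we have $\|E-\Gamma^*\|_F^2\le48\varepsilon$. Thus $|v_\pi-g(\tilde y_\pi)|\le7\sqrt\varepsilon$. Since $|g'|<0.27$, induction gives
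$$|\tilde y_\pi-y_\pi|\le10\sqrt\varepsilon.\tag{8}$$

*Step 3: a message depends essentially on one direction.* In the eigenbasis of $\Gamma$, write the diagonal entry of $E$ on the dropped component as $\lambda_--t$, with $t\ge0$. The other diagonal entry is at most $\theta+t$. By (7), Hadamard's inequality and $\theta\ge3\lambda_-$,
$$6\varepsilon\ge\ln\frac{\theta\lambda_-}{(\theta+t)(\lambda_--t)}\ge\frac t{\lambda_-}-\frac t\theta\ge\frac{2t}\theta .$$
Put $m=m(\tilde y_\pi)$. By (3),
$$\bar I(M_\pi;u(m)^TX_k|C_\sigma)\ge\tfrac12\ln\frac{\lambda_+}{\theta+t}-2\varepsilon\ge\mathsf R-\tfrac72\varepsilon .$$
Therefore
$$\bar H(M_\pi|C_\sigma,u(m)^TX_k)\le5\varepsilon.\tag{9}$$

*Step 4: overlap of two messages.* Let $\pi,\pi'\in\mathcal P_k$ have parameters $m\ne m'$, and let $W$ be the bits extracted for both. Given $X_{<k}$, the source $X_k$ is Gaussian with covariance $\Gamma(1)$. The conditional correlation $\rho$ between $u(m)^TX_k$ and $u(m')^TX_k$ satisfies
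$$1-\rho^2=\frac{(m-m')^2}{(1+m^2)(1+m'^2)},\qquad\text{so}\qquad1-\rho\ge\frac{(m-m')^2}4 .$$
Both clients' memories before the request are functions of $X_{<k}$. Lemma 5 with $C=X_{<k}$, together with (9), gives
$$\bar H(W|X_{<k})\le\frac{40\varepsilon}{(m-m')^2}.$$

Next, $X_k$ is independent of $X_{<k}$ given $(C_\sigma,Y_{2k-2})$. Hence $\bar I(W;X_{<k}|C_\sigma,Y_{2k-2})\le\bar H(W|C_\sigma,X_k)$, which is at most $3\varepsilon$ by (7). It follows that
$$\bar H(W|C_\sigma,Y_{2k-2})\le\bar H(W|X_{<k})+3\varepsilon .$$

Apply Lemma 5 again, with $C=C_\sigma$, to the two parts of $V=(Y_{2k-2},X_k)$. The defect of $V$ is that of $Y_{2k-2}$, which is at most $3\varepsilon$ by Step 1. The squared canonical correlation is $1-1/\tilde y_\pi\le4/5$. Thus
$$\tfrac1{10}\bar H(W|C_\sigma)\le12\varepsilon+\bar H(W|X_{<k}).$$
By the first term of (7), the rate occupied by $W$ is at most $\bar H(W|C_\sigma)+3\varepsilon$. The derivative of $m(\cdot)$ is bounded away from zero on $[1,5]$. The two messages therefore overlap in rate at most
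$$\frac{c_0\,\varepsilon}{(\tilde y_\pi-\tilde y_{\pi'})^2},\tag{10}$$
for an absolute constant $c_0$.

*Step 5: counting.* Fix an integer $b\ge40$. Take a maximal family of paths of $\mathcal P_k$ whose nominal states are $b\sqrt\varepsilon$-separated, and sort it by state. It has $P\ge N_k(\sqrt\varepsilon)/(2b)$ members. By (8), the actual states of the $i$-th and $i'$-th members differ by at least $|i-i'|\,b\sqrt\varepsilon/2$. The Bonferroni inequality and (10) give
$$s_k\ge0.18\,P-P\sum_{l\ge1}\frac{4c_0}{b^2l^2}.$$
This is at least $P/10$ when $b$ is a large enough constant.

**Part (c).** Put $t=\lceil k/2\rceil-1$. Every path to $k$ has more than $t$ steps, and every sequence of $t$ plays and skips is the ending of some path to $k$. The set of states and $\mathcal A$ are thus at Hausdorff distance at most $4\cdot0.27^{\,t}\le\sqrt\varepsilon$. So $N_k(\sqrt\varepsilon)$ is within a factor $3$ of the covering number of $\mathcal A$ at scale $\sqrt\varepsilon$.

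The maps $f_1,f_3$ are smooth contractions with nonvanishing derivatives and disjoint images. For such a system [15, Chs. 4–5], the covering number of the attractor at scale $\eta$ is $\Theta(\eta^{-\alpha})$. Moreover, $\alpha$ is the exponent for which $\sum|f'(y)|^\alpha$, summed over all $t$-fold compositions $f$, stays bounded away from $0$ and $\infty$ as $t$ grows.

Since $\mathcal A\subset[2,4.5]$, one more iteration gives $\mathcal A\subset[2.05,2.14]\cup[4.05,4.14]$. On these intervals, $|g'|$ lies in $[0.062,0.068]$ and in $[0.0159,0.017]$, respectively. The bounds on $\alpha$ follow from
$$0.062^{0.20}+0.0159^{0.20}>1>0.068^{0.21}+0.017^{0.21}.\qquad∎$$

## VII. Conclusion

For Gaussian vector sources on acyclic graphs, the storage needed to match re-encoding ranges from the maximum to the sum of the rates over all navigations. At high resolution, a fixed set of directions serves every client. When water-filling drops components, different paths generically keep different subspaces, and a stored bit can serve only clients whose subspaces have a common direction. In the frame-skipping model, this growth is exponential at zero excess, and a small excess rate replaces it by a power law set by a fractal dimension.

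We have not determined the dependence on $\varepsilon$ for general covariances. Finite alphabets, graphs with cycles, and extraction at data-dependent positions are also outside the scope of these results.
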